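# Learning Rates for Density Level Detection with a Fixed Reference Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the learning rates of Steinwart, Hush and Scovel for densities on the unit ball of $\mathbb R^d$ with $\rho$-exponent $q$ and geometric $\rho$-exponent $\alpha$, where $0<q,\alpha<\infty$. Suppose the reference distribution $\mu$ has a Lebesgue density bounded above and below, and the level set is nontrivial. Then their Gaussian SVM, with new parameters, learns at rate $n^{-\alpha(q+1)/(2\alpha+q+1)}$ up to logarithms. This exponent is optimal and exceeds the best one previously known. For bounded densities and $\alpha dq<q+1$, we also determine the minimax risk for *every* $\mu$, up to a logarithmic factor in the sample size, an enlargement of the constants of the class, and the failure probability. A nearest neighbor rule attains it using only samples from $\mu$. If $\alpha dq\ge q+1$, no method has this property.

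## 1 Introduction

An observation may be called anomalous if it falls where the data are sparse compared with a reference distribution $\mu$. If the data come from $dQ=h\,d\mu$, detecting anomalies then means estimating the set $\{h>\rho\}$ for a given $\rho>0$. Steinwart, Hush and Scovel [1] identified this density level detection (DLD) problem with the classification of $Q$ against $\mu$. Their main result [1, Thm. 3.3] states that a Gaussian support vector machine (SVM) has excess risk $O(n^{-\kappa+\varepsilon})$, where
$$\kappa=\frac{\alpha}{2\alpha+1}\quad\text{if }\alpha\le\frac{q+2}{2q},\qquad \kappa=\frac{2\alpha(q+1)}{2\alpha(q+2)+3q+4}\quad\text{otherwise.}$$
The underlying classification analysis [2] was later refined in [3, Ch. 8] and [4]. As far as we know, the best exponent under these two assumptions is
$$\frac{\alpha(q+1)}{\alpha(q+2)+q+1},\tag{1}$$
and [4] also treats supports of lower box-counting dimension. The faster rates in [5] require a rectifiable decision boundary and a pointwise lower bound on the signal away from it.

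These results do not use how $\mu$ spreads its mass, although in the DLD problem $\mu$ is fixed and chosen by the user. We ask for the best rate for the given $\mu$. Put $\gamma:=\alpha dq/(q+1)$.

* If $\mu$ is comparable to the uniform distribution and the level set is nontrivial, the SVM of [1] attains the exponent $\alpha(q+1)/(2\alpha+q+1)$, which is optimal (Theorems 4.1 and 3.2). This removes $\alpha q$ from the denominator of (1). For $d=2$, $q=1$, $\alpha=3/4$, the exponent is $3/10$ in [1], $6/17$ in (1), and $3/7$ here.
* If $\gamma<1$ and $h$ is bounded, one explicit quantity governs the minimax risk for every $\mu$, in the sense of Theorem 2.5. A single rule that knows none of $\mu,q,\alpha$ attains it. Section 3 computes the resulting exponents in several cases.
* If $\gamma\ge1$, no method that only samples from $\mu$ can do this (Theorem 2.7). Our lower bound then holds after deleting an arbitrarily small part of $\mu$.

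For plug-in rules and Hölder smooth targets, the gain from a marginal density bounded below is well known [6, 7, 8], and vanishing densities are studied in [9]. We assume no continuity of $h$. The rule in Section 2 is a two-sample form of the adaptive nearest neighbor rule of Balsubramani, Dasgupta, Freund and Moran [10], and Proposition 2.4 adapts their analysis. Distribution-dependent lower bounds for the $k$-nearest neighbor rule itself appear in [11]. What is new in Section 2 is a matching lower bound for all methods and each fixed $\mu$, together with its exact range.

Throughout, $X$ is the closed unit ball of $\mathbb R^d$, and $\rho,q,\alpha\in(0,\infty)$ are fixed. We write $\beta:=\alpha d$ and $g:=h-\rho$, and we assume $\mu(g=0)=0$. A method receives independent samples $T\sim Q^n$ and $T'\sim\mu^n$, with empirical measures $Q_n$ and $\mu_n$. For $p\in\{0,1\}$ let
$$\mathcal E_p(f):=\int_{\{f>0\}\triangle\{h>\rho\}}|g|^p\,d\mu .$$
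In the notation of [1], $\mathcal E_0=\mathcal S_P$ and $\mathcal E_1(f)=(1+\rho)(\mathcal R_P(f)-\mathcal R_P)$. Balls $B(x,s)$ are closed.

## 2 The reference distribution determines the rate

Let $\tau_x$ be the distance from $x$ to $\{g>0\}$ if $g(x)<0$, and to $\{g<0\}$ otherwise, truncated at $1$. The function $\tau$ is $1$-Lipschitz on $\{g\ne0\}$.

**Definition 2.1** For $L\ge1$ let $\mathcal G_L(\mu)$ be the set of $\mu$-densities $h$ with
$$\mu(|g|\le t)\le Lt^q\quad\text{for all }t>0,\qquad \int\tau^{-\beta}|g|\,d\mu\le L.\tag{2}$$
Let $\mathcal H_L(\mu):=\{h\in\mathcal G_L(\mu):h\le L\}$. The minimax risk is
$$\mathcal M_{n,p}(\mu,L):=\inf_{\hat f}\sup_{h\in\mathcal H_L(\mu)}\mathbb E\,\mathcal E_p(\hat f),$$
where the method $\hat f$ may use $\mu$ and all the parameters.

The hypotheses of [1, Thm. 3.3] say exactly that $h\in\mathcal G_L(\mu)$ for some $L$. Unless stated otherwise, constants, including those hidden in $\lesssim$, depend only on $d,\rho,q,\alpha,L$.

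Write $dW:=|g|\,d\mu$. Markov's inequality and (2) give $W(\tau\le s)\le Ls^\beta$ and
$$W(A)\le t\mu(A)\quad\Longrightarrow\quad\mu(A)\le2\mu(A\cap\{|g|\le2t\})\lesssim t^q.\tag{3}$$
In particular $\mu(A)\lesssim W(A)^{q/(q+1)}$, so $\mathcal E_0\lesssim\mathcal E_1^{q/(q+1)}$, as in [1, Thm. 2.7]. Note also that $\tau>0$ holds $\mu$-almost everywhere.

**Definition 2.2** Let $G:=Q-\rho\mu$ and $M:=Q+\rho\mu$. The *unresolved set* at sample size $m$ is
$$U_m:=\{x\in X:\ m\,G(B(x,s))^2\le M(B(x,s))\text{ for all }0\le s<\tau_x\}.$$
We put $\Lambda_{m,p}(\mu,h):=\int_{U_m}|g|^p\,d\mu$.

This is a variant of the set of points with small "advantage" in [10]. It is measurable, since rational radii suffice. On each ball in the definition $g$ does not change sign, so $|G(B)|=W(B)$. We first show that the unresolved set of any one density yields a minimax lower bound.

**Theorem 2.3** *Let $L\ge1$ and $0<\eta<1$. There are $L'\ge L$, $c>0$ and $n_0$, depending only on $d,\rho,q,\alpha,L,\eta$, such that for every $\mu$, every $h\in\mathcal H_L(\mu)$, $p\in\{0,1\}$ and $n\ge n_0$,*
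$$\mathcal M_{n,p}(\mu',L')\ge c\,\Lambda_{n,p}(\mu,h).$$
*Here $\mu'=\mu$ if $\gamma<1$. If $\gamma\ge1$, then $\mu'=\mu(\cdot\,|A)$ for some $A$, depending on $\mu,h,p,n$, with $\mu(A)\ge1-\eta$. The bound uses only densities whose level sets agree with that of $h$ outside a set of $\mu$-measure at most $\eta$.*

**Proof:** We may assume that $\Lambda_{n,p}>0$ and that $\eta$ is smaller than a constant fixed below.

*Step 1: disjoint unresolved balls.* Apply the $5r$-covering lemma to $U^*:=U_n\cap\{g\ne0,\ \tau>0\}$. It gives countably many $x_i\in U^*$ such that, with $s_i:=\tau_{x_i}/10$, the balls $B(x_i,s_i/5)$ are disjoint and the balls $I_i:=B(x_i,s_i)$ cover $U^*$. Discard those with $\mu(I_i)=0$, and put
$$O_i:=B(x_i,4s_i),\qquad a_i:=W(I_i)/\mu(I_i),\qquad b_i:=W(O_i)/\mu(O_i).$$
Then $0<a_i,b_i\le L+\rho$. Since $x_i\in U_n$ and $M\le(L+\rho)\mu$,
$$a_i^2\mu(I_i)+b_i^2\mu(O_i)\lesssim1/n.\tag{4}$$
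By (3) we have $\mu(O_i)\lesssim b_i^q$. Hence $\mu(O_i)\lesssim n^{-q/(q+2)}$, so $\mu(O_i)\le\eta/2$ for $n\ge n_0$.

If $O_i$ meets $O_j$, the Lipschitz property gives $3/7\le s_j/s_i\le7/3$. By comparing volumes, each $O_i$ meets a bounded number of the others. The family therefore splits into a bounded number of disjoint families. A finite disjoint family splits further into at most $2/\eta+1$ groups, each of total mass at most $\eta$. We can thus retain finitely many disjoint $O_i$, with union $O$, such that
$$\mu(O)\le\eta,\qquad\sum_i\int_{I_i}|g|^p\,d\mu\gtrsim\eta\,\Lambda_{n,p}.\tag{5}$$

*Step 2: where to cut.* For $R_i\in[2s_i,3s_i]$ define
$$V_i:=B(x_i,R_i),\qquad\phi_i(x):=\min\{1,\ \big||x-x_i|-R_i\big|/s_i\}.$$
Note that $\phi_i=1$ on $I_i$. We choose $\gamma'>\gamma$, the radii $R_i$ and a set $A$ such that
$$\int_{O_i\cap A}\phi_i^{-\gamma'}d\mu\lesssim\mu(O_i).\tag{6}$$
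If $\gamma<1$, take $A=X$ and $\gamma'=(1+\gamma)/2$. For each $x$, the average of $\phi_i(x)^{-\gamma'}$ over $R_i$ is at most $1+2/(1-\gamma')$. By Fubini's theorem some $R_i$ satisfies (6). If $\gamma\ge1$, take $A=X\setminus\bigcup_i(O_i\setminus I_i)$, $\gamma'=2\gamma$ and $R_i=2s_i$, and (6) is immediate. In both cases let $\mu':=\mu(\cdot\,|A)$.

*Step 3: the alternatives.* Put $c_0:=\rho/(4(L+\rho))$ and
$$u_i:=c_0\big(a_i\mathbf 1_{I_i}+b_i\phi_i^{\gamma/q}\big)\le\rho/2,\qquad\psi:=\min\{h,|g|\}.$$
For signs $\omega=(\omega_i)$ define, with $\operatorname{sgn}0=0$,
$$h_\omega:=\begin{cases}\rho+\omega_iu_i&\text{on }V_i,\\ \rho+\operatorname{sgn}(g)\,u_i&\text{on }O_i\setminus V_i,\\ h+z_\omega\psi&\text{off }O.\end{cases}$$
The number $z_\omega$ is determined by $\int_Ah_\omega\,d\mu=\mu(A)$. With $z_\omega=0$ the two sides differ by $O(\eta)$.

We have $\mu(h\ge1/2)\ge1/(2L)$, and $\mu(|g|\le t_0)\le1/(4L)$ for $t_0=(4L^2)^{-1/q}$. Hence $\int_{X\setminus O}\psi\,d\mu\gtrsim1$ when $\eta\le1/(8L)$. For small $\eta$ we therefore get $|z_\omega|\le1/2$.

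So $h_\omega$ is a bounded $\mu'$-density. Off $O$, it lies between $h/2$ and $3h/2$, and $|h_\omega-\rho|$ lies between $|g|/2$ and $3|g|/2$. Off $\bigcup_iV_i$, the functions $h_\omega-\rho$ and $g$ have the same sign.

*Step 4: the conditions (2).* The first condition is clear off $O$. With $q':=q\gamma'/\gamma>q$, (6) yields
$$\mu(O_i\cap A\cap\{u_i\le t\})\lesssim\mu(O_i)\min\{1,(t/b_i)^{q'}\}.$$
By (3), $\sum_{b_i\le y}\mu(O_i)\lesssim y^q$ for all $y>0$. Grouping the $b_i$ dyadically bounds the sum of the right-hand sides by a multiple of $\sum_{j\ge0}(2^jt)^q2^{-jq'}\lesssim t^q$.

For the second condition, let $\tau^\omega$ be the distance function of $h_\omega$. If $x\notin O_j$ and $g(x)\ne0$, then
$$d(x,V_j)\ge|x-x_j|/4,\qquad\tau_x\le10s_j+|x-x_j|\le\tfrac72|x-x_j|.$$
Hence $d(x,V_j)\ge\tau_x/14$, and so $\tau^\omega\ge\tau/14$ almost everywhere off $O$.

Almost everywhere on $O_i\cap A$ we have $\phi_i>0$ and $6s_i\le\tau\le14s_i$. Seen from such an $x$, a point of opposite sign either lies across $\partial V_i$ or is at distance at least $\tau_x/14$. Thus $\tau^\omega\ge\frac37s_i\phi_i$ there. Since $\gamma/q-\beta=-\gamma$, (6) gives
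$$\int_{O_i\cap A}(\tau^\omega)^{-\beta}u_i\,d\mu\lesssim s_i^{-\beta}\big(a_i\mu(I_i)+b_i\mu(O_i)\big)\lesssim\int_{O_i}\tau^{-\beta}dW.$$
Summing over $i$ and using $\mu'\le2\mu$ shows that $h_\omega\in\mathcal H_{L'}(\mu')$.

*Step 5: Assouad's argument* (see [12, Ch. 2]). Let $\omega,\omega'$ differ only at $i$. By (4), $\int_{O_i}u_i^2d\mu\lesssim1/n$. Hence $|z_\omega-z_{\omega'}|\lesssim\int_{O_i}u_i\,d\mu\lesssim n^{-1/2}$. As $\psi\le h$,
$$\int\frac{(h_\omega-h_{\omega'})^2}{h_\omega}\,d\mu'\lesssim\int_{O_i}u_i^2\,d\mu+|z_\omega-z_{\omega'}|^2\lesssim\frac1n .$$
The law of $T'$ does not depend on $\omega$. The two laws of $(T,T')$ therefore have bounded Kullback–Leibler divergence. The mass of their minimum is at least $\frac12\exp(-\mathrm{KL})\gtrsim1$ by [12, Lem. 2.6].

For any $f$, the contributions of $I_i$ to $\mathcal E_p(f)$ under $\omega$ and under $\omega'$ add up to
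$$\int_{I_i}u_i^p\,d\mu'\ge c_0^p\int_{I_i}|g|^pd\mu .$$
Average over $\omega$, sum over $i$, and apply (5). ∎

We now turn to the upper bound. For $0<\delta<1$ put
$$\theta^2:=\frac{4(1+\rho)}n\Big((d+1)\log(2n+1)+\log\frac{16}\delta\Big),\qquad m:=\Big\lfloor\frac1{36\theta^2}\Big\rfloor,\tag{7}$$
so that $m$ is of order $n/\log(n/\delta)$. Let $G_n:=Q_n-\rho\mu_n$ and $M_n:=Q_n+\rho\mu_n$. Call a ball $B$ *significant* if $|G_n(B)|>3\theta\sqrt{M_n(B)}$.

The *ball rule* returns $\hat f(x):=G_n(B)$, where $B$ is the smallest significant ball centered at $x$. It returns $0$ if there is none. One evaluation requires sorting $2n$ distances.

**Proposition 2.4** *For every $\mu$ and $h$, with probability at least $1-\delta$, the ball rule satisfies $\mathcal E_p(\hat f)\le\Lambda_{m,p}(\mu,h)$ for $p=0,1$.*

**Proof:** We use the relative Vapnik–Chervonenkis inequalities [13, Thm. 5.1]. For a distribution $\nu$ and a class of sets with shatter coefficient $S$, each of the ratios $(\nu-\nu_n)/\sqrt\nu$ and $(\nu_n-\nu)/\sqrt{\nu_n}$ is, with probability at least $1-\delta'$, uniformly at most $2\sqrt{(\log S(2n)+\log(4/\delta'))/n}$.

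For balls, $S(2n)\le(2n+1)^{d+1}$. So with probability at least $1-\delta$ we have $|\sqrt{\nu_n}-\sqrt\nu|\le\theta/\sqrt{1+\rho}$ on all balls, for both $\nu=Q$ and $\nu=\mu$. The triangle and Cauchy–Schwarz inequalities in $\mathbb R^2$ then give, on all balls,
$$|\sqrt{M_n}-\sqrt M|\le\theta,\qquad|G_n-G|\le\theta(\sqrt M+\sqrt{M_n}).$$

On a significant ball $\sqrt{M_n}>3\theta$, because $|G_n|\le M_n$. Hence $|G_n-G|\le2\theta\sqrt{M_n}+\theta^2<|G_n|$. So $G$ is nonzero and has the sign of $G_n$.

Conversely, if $|G|>6\theta\sqrt M$, then $\sqrt M>6\theta$ and
$$|G_n|>4\theta\sqrt M-\theta^2\ge3\theta(\sqrt M+\theta)\ge3\theta\sqrt{M_n}.$$
Thus every $x\notin U_m$ is the center of a significant ball of radius less than $\tau_x$. On the smallest significant ball $g$ does not change sign. Therefore $\hat f(x)$ has the sign of $g(x)$ whenever $g(x)\ne0$. ∎

Combining Theorem 2.3 with Proposition 2.4, and using $\mathcal E_p\le1+\rho$, we obtain the main result of this section.

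**Theorem 2.5** *Let $\gamma<1$ and $L\ge1$. There are $L',C,n_0$, independent of $\mu$, such that for every $\mu$ and $p\in\{0,1\}$, whenever $m$ in (7) is at least $n_0$,*
$$\mathcal M_{n,p}(\mu,L)-(1+\rho)\delta\ \le\ \sup_{h\in\mathcal H_L(\mu)}\Lambda_{m,p}(\mu,h)\ \le\ C\,\mathcal M_{m,p}(\mu,L').$$
*For every $h\in\mathcal H_L(\mu)$, the ball rule satisfies, with probability at least $1-\delta$,*
$$\mathcal E_p(\hat f)\le C\,\mathcal M_{m,p}(\mu,L').\tag{8}$$

Two versions of the DLD problem are distinguished in [1], according to whether $\mu$ is known or can only be sampled. By (8) they are essentially equally hard when $\gamma<1$. To see that this range is exact, we need a lemma. It uses the $2$-Lipschitz function
$$\Phi(y):=d(y,\{g<0\})-d(y,\{g>0\}),\qquad y\in\mathbb R^d,$$
which is defined when both sets are nonempty and satisfies $\tau\le|\Phi|$ on $\{g\neq0\}$.

**Lemma 2.6** *Let $\gamma\ge1$ and $h\in\mathcal G_L(\mu)$.*

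*i) If $\mu$ dominates a positive multiple of length measure on a closed segment, then $g$ has constant sign $\mu$-almost everywhere on that segment.*

*ii) If $\mu$ has a Lebesgue density bounded below on $X$, then $g$ has constant sign $\mu$-almost everywhere.*

**Proof:** Dominated convergence gives $W(\tau\le s)=o(s^\beta)$ as $s\to0$. By (3), $\mu(\tau\le s)=o(s^\gamma)=o(s)$.

If either assertion fails, the set in question contains points $x,y$ with $\Phi(x)>0>\Phi(y)$. Then $\Phi$ vanishes somewhere on $[x,y]$. For small $s$, we thus have $|\Phi|\le s$ on a part of $[x,y]$ of length at least $s/2$. In case i) this contradicts $\mu(\tau\le s)=o(s)$. In case ii) take $x,y$ in the interior of $X$. The same argument applies to all small translates of $[x,y]$, and Fubini's theorem gives the contradiction. ∎

**Theorem 2.7** *Let $\gamma\ge1$ and $p\in\{0,1\}$. There are $L$ and $c>0$ such that, for all large $n$, there are distributions $\mu_\pm$ and densities $h_\pm\in\mathcal H_L(\mu_\pm)$ with the following properties.*

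*i) Every method that sees only $(T,T')$ has $\mathcal E_p\ge c/n$ with probability at least $c$ for one of the two pairs.*

*ii) For every $L'\ge L$ and $m\ge1$ we have $\mathcal M_{m,p}(\mu_\pm,L')\lesssim\exp(-c'm)$, where $c'>0$ depends on $L'$ but not on $n$.*

*In particular, for fixed $\delta<c$, no such method satisfies (8) for all $\mu$.*

**Proof:** Fix a unit vector $x_0$, and let $y_+:=2\max\{1,\rho\}$ and $y_-:=\min\{1,\rho\}/2$. Let $\mu_0$ be the distribution on $\{x_0,-x_0\}$ with $y_+\mu_0(\{x_0\})+y_-\mu_0(\{-x_0\})=1$. With $\nu_\pm$ uniform on $[0,\pm x_0]$, put
$$\mu_\pm:=(1-2/n)\mu_0+(\delta_0+\nu_\pm)/n.$$
Let $h_\pm$ equal $y_+$ on $\{\langle x,x_0\rangle>\mp1/2\}$ and $y_-$ elsewhere, times a normalizing factor $1+O(1/n)$. On the support of $\mu_\pm$ we have $\tau\ge1/2$ and $|g|\gtrsim1$. So $h_\pm\in\mathcal H_L(\mu_\pm)$ for a fixed $L$.

The total variation distance between $Q_+\otimes\mu_+$ and $Q_-\otimes\mu_-$ is $O(1/n)$. The minimum of their $n$-fold products therefore has mass at least $(1-C/n)^n\gtrsim1$. The correct labels of the atom $0$ differ, which proves i).

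By Lemma 2.6, the level set of any $h\in\mathcal H_{L'}(\mu_\pm)$ is determined, up to a null set, by the signs of $g(x_0)$ and $g(-x_0)$. These two atoms have mass bounded below, so (2) bounds $|g|$ below at both. Comparing $Q_m$ with $\rho\mu_\pm$ there and applying Hoeffding's inequality proves ii). ∎

## 3 Explicit rates

We next evaluate the unresolved mass. In this section constants may also depend on the constants in the hypotheses on $\mu$. Write
$$\kappa(D,\vartheta):=\frac{q+1}{2+\vartheta q+D(q+1)/\beta}.$$

**Theorem 3.1** *Let $h\in\mathcal G_L(\mu)$, with no restriction on $\gamma$, and let $n\ge2$. With probability at least $1-\delta$, the ball rule satisfies $\mathcal E_1(\hat f)\lesssim(\log(n/\delta)/n)^\kappa$, where:*

*i) $\kappa=\kappa(D,1)$ if $\operatorname{supp}\mu$ is covered by $O(r^{-D})$ balls of radius $r$ for all $r\le1$;*

*ii) $\kappa=\kappa(D,0)$ if $\mu(B(x,r))\gtrsim r^D$ for all $x\in\operatorname{supp}\mu$ and $r\le1$;*

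*iii) $\kappa=\kappa(d,\frac{\nu}{\nu+d})$ if $\mu$ has a Lebesgue density comparable to $|x|^\nu$ on $X$, where $\nu\ge0$.*

Case i) is the exponent of [4]. It always applies with $D=d$, and then gives (1). Cases ii) and iii) are strictly faster for the same dimension.

**Proof:** Let $N(r,w)$ be the largest number of points $z\in\operatorname{supp}\mu$, at mutual distances greater than $r$, with $\mu(B(z,r))\le w$. We claim that for $r,t\in(0,1]$,
$$\Lambda_{m,1}\lesssim r^\beta+t^{q+1}+\frac1{mt}\,N\Big(r,\frac{1+2\rho}{mt^2}\Big).\tag{9}$$
The set $\{\tau\le r\}$ contributes at most $Lr^\beta$. Take a maximal set of points at mutual distances greater than $r$ in $U_m\cap\{\tau>r\}\cap\operatorname{supp}\mu$. The balls $B$ of radius $r$ around them cover this set and overlap at most $3^d$ times.

By (3), the balls with $W(B)\le t\mu(B)$ contribute at most $2\cdot3^d\,t\,\mu(|g|\le2t)\lesssim t^{q+1}$. Each remaining ball satisfies
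$$mW(B)^2\le M(B)\le2\rho\mu(B)+W(B)\le(1+2\rho)W(B)/t.$$
Hence $W(B)\le(1+2\rho)/(mt)$ and $\mu(B)\le(1+2\rho)/(mt^2)$. This proves (9).

Now choose $r$ and $t$ by $r^\beta=t^{q+1}$ and $mt^{2+\vartheta q}r^D=K$, where $K$ is a large constant. We may assume $m\ge K$, since otherwise the assertion is trivial. Then $t^{q+1}=(K/m)^\kappa$, and it suffices to show that the count in (9) satisfies $N\lesssim t^{(1-\vartheta)q}r^{-D}$.

This is clear in case i). In case ii) we have $N=0$ for large $K$, which also covers iii) with $\nu=0$. For $\nu>0$ we have $\mu(B(z,r))\gtrsim r^d\max\{|z|,r\}^\nu$. Every counted point therefore satisfies $\max\{|z|,r\}\lesssim R:=t^{q/(\nu+d)}$, and so $N\lesssim(R/r)^d=t^{(1-\vartheta)q}r^{-d}$. Proposition 2.4 completes the proof. ∎

**Theorem 3.2** *Let $\gamma<1$, and let $\mu$ and $\kappa$ be as in Theorem 3.1 iii). For all sufficiently large $L$ and $n$,*
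$$\mathcal M_{n,1}(\mu,L)\gtrsim n^{-\kappa},\qquad\mathcal M_{n,0}(\mu,L)\gtrsim n^{-\kappa q/(q+1)}.$$
*This remains true if both $\{h>\rho\}$ and $\{h<\rho\}$ are required to have $\mu$-measure at least $1/L$.*

**Proof:** Let $\vartheta=\nu/(\nu+d)$. Define $t,r,R$ by $r^\gamma=R^{\nu+d}=t^q$ and $nt^{2+\vartheta q}r^d=c_*$, where $c_*$ is a small constant. Then $t^{q+1}\asymp n^{-\kappa}$, $R\to0$ and $R/r\to\infty$.

Let $S$ be the union of the centered spheres with radii $r,2r,\dots,\lceil R/r\rceil r$ and $R_0$, where $R_0\in(1/2,1)$ is fixed. Put $\phi:=d(\cdot,S)^{\gamma/q}$. Define $g:=a\phi$ for $|x|\ge R_0$. For $|x|<R_0$ let $|g|:=\min\{\rho,K\phi\}$, with the sign changing across every sphere of $S$.

Choose $R_0$ close to $1$ and then $K$ large. For $a=0$ and large $n$ this gives $\int(\rho+g)\,d\mu\le1/2$. Hence $h:=\rho+g$ is a bounded density for some $a\asymp1$. Both of its sign regions have mass bounded below.

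Off $S$ we have $\tau=d(\cdot,S)$ and $|g|\asymp\tau^{\gamma/q}$. Moreover,
$$\mu(\tau\le s)\lesssim s+R^{\nu+d}\min\{1,s/r\}=s+r^\gamma\min\{1,s/r\}.$$
Since $\gamma<1$, this yields $\int\tau^{-\gamma}d\mu\lesssim1$, which implies both conditions in (2) with a constant independent of $n$.

If $x\in B(0,R)\setminus S$ and $s<\tau_x\le r$, then $|g|\lesssim t$ on $B:=B(x,s)$, and $\mu(B)\lesssim r^dR^\nu$. Thus $nG(B)^2\lesssim c_*\mu(B)$, so $nG(B)^2\le M(B)$ for small $c_*$. Hence $B(0,R)\setminus S\subset U_n$, and $\Lambda_{n,p}\gtrsim t^pR^{\nu+d}=t^{q+p}$. Now apply Theorem 2.3 with a small $\eta$. ∎

## 4 A support vector machine with the optimal exponent

We return to the algorithm of [1]. Let $H$ be the RKHS of the kernel $\exp(-\sigma^2|x-x'|^2)$, and put
$$J_n(F):=\int(1-F)_+\,dQ_n+\rho\int(1+F)_+\,d\mu_n .$$
Define $J$ in the same way with $Q$ and $\mu$. The SVM returns $F=f+b$, where $(f,b)\in H\times\mathbb R$ minimizes $\lambda\|f\|_H^2+J_n(f+b)/(1+\rho)$.

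**Theorem 4.1** *Let $\mu$ have a Lebesgue density with values in $[1/L,L]$ on $X$. Let $h\in\mathcal G_L(\mu)$, not necessarily bounded, satisfy $\mu(h>\rho)\ge1/L$ and $\mu(h<\rho)\ge1/L$. Put*
$$t:=\Big(\frac{(\log n)^{3d+2}}n\Big)^{\frac\alpha{2\alpha+q+1}},\qquad\sigma:=t^{-\frac{q+1}{\alpha d}},\qquad\lambda:=\frac{\pi^{d/2}\,t\,\sigma^{-d}}{1+\rho}.$$
*There are $C$ and $n_0$, depending only on $d,\rho,q,\alpha,L$, such that for $n\ge n_0$, with probability at least $1-\exp(-(\log n)^{d+1})$, every SVM solution satisfies*
$$\mathcal R_P(F)-\mathcal R_P\le C\Big(\frac{(\log n)^{3d+2}}n\Big)^{\frac{\alpha(q+1)}{2\alpha+q+1}},\qquad\mathcal S_P(F)\le C\Big(\frac{(\log n)^{3d+2}}n\Big)^{\frac{\alpha q}{2\alpha+q+1}}.$$

As in [2], we compare $F$ with a smoothed Bayes classifier. With our $\lambda$, the penalty of this function is of order $t$, far above the target $t^{q+1}$, so the usual oracle inequalities do not give the result. We instead expand the penalty around the comparison function. Its linear term, together with the hinge risk, controls an $L_1$-distance, and that distance absorbs the stochastic error.

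**Proof:** By Lemma 2.6 ii) we have $\gamma<1$. Write $r:=1/\sigma$ and $\ell:=\log n$, and let $n$ be large. Then
$$r^\beta=t^{q+1},\qquad r^\gamma=t^q,\qquad t^{q+1}\ge t^2r^d=\ell^{3d+2}/n .$$
We identify elements of $H$ with their minimal norm extensions to $\mathbb R^d$. With $\|f\|_*^2:=(\pi r^2)^{d/2}\|f\|_H^2$, the SVM minimizes $t\|f\|_*^2+J_n(f+b)$.

Let $K(z):=(\pi r^2)^{-d/2}\exp(-|z|^2/r^2)$. For bounded, compactly supported $w$, the reproducing property on $\mathbb R^d$ gives
$$\langle K*w,u\rangle_*=\int wu\,dx.\tag{10}$$
Hence $\|K*w\|_*\le\|w\|_{L_2}$ and, by duality, $\|u\|_{L_2}\le\|u\|_*$.

*Step 1: the comparison function.* Let $v:=1$ on $\{\Phi>0\}$ and $v:=-1$ elsewhere in $\mathbb R^d$. If $g(x)\ne0$, then $v=\operatorname{sgn}g(x)$ at all distances less than $\tau_x/2$ from $x$.

Let $X':=(1+r\ell)X$, let $b_0$ be the Lebesgue mean of $v$ over $X'$, and put $w:=(v-b_0)\mathbf 1_{X'}$. Both sign regions have volume at least $L^{-2}$. So for some constant $c_1\in(0,1]$,
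$$\int w\,dx=0,\qquad c_1\le vw\le2\quad\text{on }X'.\tag{11}$$
Set $f_0:=K*w$ and
$$F_0:=f_0+b_0=K*(v\mathbf 1_{X'}+b_0\mathbf 1_{\mathbb R^d\setminus X'}).$$
Then $|F_0|\le1$. For almost all $x\in X$, the function $e_0:=1-vF_0\ge0$ satisfies
$$e_0(x)\le2\int_{|z|\ge\min\{\tau_x/2,\,r\ell\}}K(z)\,dz\lesssim(r/\tau_x)^\beta+\exp(-\ell^2/2).$$
By (2), $E_0:=\int e_0\,dW\lesssim t^{q+1}$.

Put $e:=1-vF$ and $E:=\int e_+\,dW$. Since $e\ge1$ wherever $F$ errs, $\mathcal E_1(F)\le E$. For almost every $x$, the convex function $y\mapsto h(1-y)_++\rho(1+y)_+$ has slope $-g$ on $[-1,1]$ and is minimal at $v$. Therefore
$$J(F)-J(v)\ge E,\qquad J(F_0)-J(v)=E_0.\tag{12}$$

*Step 2: the stochastic error.* Write $u:=f-f_0$, $\Delta:=F-F_0=u+b-b_0$ and $Y:=\int_{X'}|\Delta|\,dx$. We show that, with the stated probability,
$$\big|(J-J_n)(F)-(J-J_n)(F_0)\big|\lesssim t\ell^{-1/2}(Y+E+E_0)+n^{-3}.\tag{13}$$

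Comparing $(f,b)$ with $(0,0)$ gives $\lambda\|f\|_H^2\le1$ and $J_n(F)\le1+\rho$. Also $J_n(F)\ge\min\{1,\rho\}(|b|-\|f\|_\infty)$ and $\|f_0\|_H^2\lesssim r^{-d}$. Hence $\|u\|_H+\|\Delta\|_\infty\lesssim\sqrt n$.

Cover $X$ by disjoint cubes $A$ of side $r$ that meet $X$. There are $O(n)$ of them, and they lie in $X'$. We approximate by polynomials on each cube, as in [14]. Let $k:=\lceil\ell\rceil$. Differentiating the kernel bounds every $k$-th directional derivative of $u$ by
$$\|u\|_H\,\sigma^k\sqrt{(2k)!/k!}\le\|u\|_H(2\sigma)^k\sqrt{k!}.$$
So the Taylor polynomial of $\Delta$ of degree less than $k$ at the center of $A$ has error at most $\|u\|_H\,d^{k/2}/\sqrt{k!}\le n^{-10}$ on $A$.

For any polynomial $P$ of degree less than $k$, expansion in tensor Legendre polynomials gives $\sup_AP^2\le k^{2d}r^{-d}\int_AP^2$. Hence $\sup_A|P|\le k^{2d}r^{-d}\int_A|P|$. With $Y_A:=\int_A|\Delta|\,dx$ we obtain
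$$\Delta_A:=\sup_A|\Delta|\lesssim\ell^{2d}r^{-d}Y_A+n^{-9}.\tag{14}$$

On each $A$ fix an $n^{-10}$-net, in the supremum norm, of the polynomials of degree less than $k$ bounded by $n$. Its logarithmic size is $O(\ell^{d+1})$. For $P$ in this net define
$$\psi^\pm:=\big((1\mp(F_0+P))_+-(1\mp F_0)_+\big)\mathbf 1_A,$$
and put $\xi:=\ell^{d+1}/n$. By Bernstein's inequality and a union bound, with probability at least $1-\exp(-\ell^{d+1})$, all $A$ and $P$ satisfy
$$\Big|\int\psi^+d(Q-Q_n)\Big|\lesssim\sqrt\xi\,\|\psi^+\|_{L_2(Q)}+\xi\|\psi^+\|_\infty,$$
together with the same bound for $\psi^-$ and $\mu$. On this event the bounds also hold with $\Delta$ in place of $P$, up to an additive $O(n^{-10})$. From now on $\psi^\pm$ refer to $\Delta$.

We have $|\psi^\pm|\le|\Delta|$, and $|\psi^+|\le e_++e_0$ almost everywhere on $\{g>0\}$. Put $E_A:=\int_A(e_++e_0)\,dW$. Using $h\le\rho+g_+$ we find
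$$\|\psi^+\|_{L_2(Q)}^2+\|\psi^-\|_{L_2(\mu)}^2\lesssim\Delta_A(Y_A+E_A).$$
By (14), $\xi\Delta_A\lesssim t^2\ell^{-1}Y_A+n^{-9}$. Since also $Y_A+E_A\lesssim n$, the deviation on $A$ is at most a multiple of $t\ell^{-1/2}(Y_A+E_A)+n^{-4}$. Summing over the cubes proves (13).

*Step 3: expanding the penalty.* By (10) and $\int w\,dx=0$,
$$\|f\|_*^2-\|f_0\|_*^2=\|u\|_*^2+2\int w\Delta\,dx.$$
Optimality of $(f,b)$, together with (12) and (13), gives
$$t\|u\|_*^2+2t\int w\Delta\,dx+E\le Ct^{q+1}+Ct\ell^{-1/2}(Y+E).\tag{15}$$
Since $v\Delta=e_0-e$, its negative part is at most $\min\{e_+,|\Delta|\}$. By (11), on $X'$ we have
$$w\Delta\ge c_1|\Delta|-3\min\{e_+,|\Delta|\}.\tag{16}$$

Split $X'$ into $X_1:=\{x\in X:|g(x)|>24Lt\}$ and $Z:=X'\setminus X_1$. The lower bound on the density of $\mu$ gives
$$6t\int_{X_1}e_+\,dx\le E/4.$$
By (2) and $\gamma<1$, the volume of $Z$ is $O(t^q+r\ell)=O(t^q)$. Furthermore $|b-b_0|\operatorname{vol}(X')\le Y+\int_{X'}|u|\,dx$, so $\|\Delta\|_{L_2(X')}\lesssim\|u\|_*+Y$. Consequently
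$$6t\int_Z|\Delta|\,dx\le Ct^{1+q/2}(\|u\|_*+Y)\le t\|u\|_*^2+C't^{q+1}+Ct^{1+q/2}Y.$$

Insert these two estimates and (16) into (15). The terms $t\|u\|_*^2$ cancel, leaving
$$\big(\tfrac34-Ct\ell^{-1/2}\big)E+\big(2c_1-C\ell^{-1/2}-Ct^{q/2}\big)\,tY\lesssim t^{q+1}.$$
For large $n$, the first bracket is at least $1/2$ and the second is positive. Thus $\mathcal E_1(F)\le E\lesssim t^{q+1}$, and (3) gives $\mathcal E_0(F)\lesssim t^q$. ∎

**Remark 4.2** By Theorem 3.2 with $\nu=0$, no method can improve either exponent in Theorem 4.1 over these classes for large $L$. For $\mu$ comparable to the uniform distribution, the theorem covers every density admitted by [1, Thm. 3.3] with $0<q,\alpha<\infty$ and $0<\mu(h>\rho)<1$. We do not claim that the Gaussian SVM is optimal for every $\mu$. We also leave open whether the logarithmic factors in Theorems 2.5 and 4.1 are necessary.
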